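# Unmixing a Soft Partitioned Gaussian Process from One Realization in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Near a cluster boundary, a soft partitioned Gaussian process draws each observation from one of several latent surfaces, and these surfaces cross. We ask whether one densely sampled realization reveals which pieces belong to the same surface. On a line it need not. We prove that in dimension $d\ge2$, with the knots and their partition fixed, it does. This holds for any number of overlapping Matérn fields of any smoothness $\nu>0$, even when their weights and covariances are identical. The key is a parity rule that reads the signs of a rough Gaussian field, up to one global sign, from its zero set alone. For two clusters with $0<\nu<1$ and known parameters, we also find the optimal error rates up to logarithmic factors. They are $n^{-\nu/d}$ for co-clustering without a nugget, and $n^{-\nu/(4\nu+d)}$ for matching surfaces between two sites under equal weights and a common nugget. The posterior attains both.

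**KEYWORDS:** Data association; Identifiability; Infill asymptotics; Nodal domains; Soft partitioned Gaussian process

## 1. Introduction

Soft partitions allow a locally stationary model to express doubt about where one regime ends. In the soft partitioned Gaussian process (SPGP) of Luo, Sang, and Mallick (2023), each cluster carries its own Gaussian process (GP), and each observation inherits the cluster of one of its $L$ nearest reference knots, chosen at random. If the knots stay fixed while the observations become dense, the data near a boundary trace out several crossing surfaces at once. This raises three questions: (i) Does one realization determine how the pieces fit together? (ii) Must the clusters differ in their weights or covariances for this to be possible? (iii) How quickly does the error decrease?

The difficulty is clearest for $L=2$ with uniform weighting. Two local processes $w_1,w_2$ are then sampled with equal probability near their boundary. Dense data reveal $w_1+w_2$ and $|w_1-w_2|$, and the sign of the difference must be inferred. For Matérn smoothness $\nu<1$, the surfaces have no derivatives to follow through a crossing. On a line with exponential covariance, the sign is in fact lost (Example 1).

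Existing theory does not cover this situation. The concentration theorems of Luo, Sang, and Mallick (2023) place a knot at every observation, so observed locations are never softly assigned. Huang and Sang (2025) obtained consistency for hard partitions with separated regression coefficients. Lázaro-Gredilla, Van Vaerenbergh, and Lawrence (2012) developed variational methods for associating observations with overlapping GPs. Huang, Li, and Wang (2013) proved identifiability for mixtures of regression curves that are differentiable and cross transversally. Matérn fields can also be told apart by their microergodic parameters (Zhang 2004), but only if these differ.

The closest mathematical work is Dalang and Mountford (2003). For additive Brownian motion, they showed that the zero set and the sign of one excursion determine all signs. For the Brownian sheet, they showed that the zero set and all but finitely many signs determine the remaining ones. An appendix to their article by Walsh recovers the sheet from its absolute value and one sign.

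Our first contribution is a parity rule for Hölder continuous Gaussian fields in dimension $d\ge2$ that admit smooth local perturbations. Only finitely many nodal domains meet every path between two given points, and the parity of their number says whether the two points have the same sign. The rule covers all Matérn fields. It also gives the Brownian sheet the one-sign property that Dalang and Mountford proved for additive Brownian motion.

Our second contribution is to answer the three questions for fixed knots in dimension $d\ge2$. Any number of overlapping local processes can be unmixed, with no separation between their parameters. For two Matérn clusters with $\nu<1$, we obtain upper and lower error bounds that match up to logarithms.

Section 2 describes the model and states the results. Section 3 presents the two estimates behind them, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the supplementary materials.

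## 2. Unmixing Soft Partitioned Gaussian Processes

### 2.1. Notations

A *convex body* $B\subset\mathbb R^d$ is a compact convex set with nonempty interior. Paths, components, closures and boundaries are taken relative to $B$. A *nodal domain* of a continuous function $f$ is a component of $\{s\in B:f(s)\ne0\}$.

A set is a *barrier* for $(a,b)$ if it meets every path in $B$ from $a$ to $b$. In particular, any set containing $a$ or $b$ is a barrier. Let $N_f(a,b)$ be the number of nodal domains that are barriers for $(a,b)$. This number depends only on the zero set of $f$.

We write $[f]_\beta$ for the $\beta$-Hölder seminorm on $B$ and $H^p$ for the $L^2$ Sobolev space of order $p$. Positive constants $c,C$ may change from line to line and may depend on $B$ and on the model.

### 2.2. The SPGP under Infill Sampling

Let $\mathcal D=[0,1]^d$, and fix the knots and their partition into $k$ clusters. Let $\kappa_j(s)$ be the probability that an observation at $s$ is assigned to cluster $j$. The SPGP can then be written as

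$$
\mathbb P(z_i=j\mid s_i)=\kappa_j(s_i),\qquad y_i=w_{z_i}(s_i)+\tau_{z_i}e_i. \tag{1}
$$

Here $w_1,\dots,w_k$ are independent centered GPs and $\tau_j\ge0$. The triples $(s_i,z_i,e_i)$ are iid and independent of the fields, and $e_i$ is standard normal and independent of $(s_i,z_i)$. The data are the pairs $(s_i,y_i)$.

The locations with a given set of $L$ nearest knots form a convex cell. The set of *active* clusters, those with $\kappa_j>0$, is constant almost everywhere on each cell. Under uniform weighting, so are the weights.

All probabilities refer to (1), and the posterior treats the weights, nuggets and covariances as known. If $(w',z')$ is a posterior draw, then $(w',z',\text{data})$ has the same law as $(w,z,\text{data})$. We use this standard identity repeatedly.

### 2.3. Theoretical Properties

We first state a general condition on a centered Gaussian field $f$ defined on an open set $\mathcal U\subset\mathbb R^d$. Let $\mathcal H$ be its reproducing kernel Hilbert space.

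*Assumption G.*

(G1) For some $\beta\in(0,1]$, the paths of $f$ are almost surely $\beta$-Hölder on compact sets.

(G2) For some $\nu>0$, every $\varphi\in C_c^\infty(\mathcal U)$ belongs to $\mathcal H$ and satisfies $\|\varphi\|_{\mathcal H}\le C\|\varphi\|_{H^{\nu+d/2}}$.

Neither stationarity nor a Markov property is required.

*Theorem 1 (Parity rule).* Let $d\ge2$, let $f$ satisfy Assumption G, and let $B\subset\mathcal U$ be a convex body. Almost surely, for all $a,b\in B$ with $f(a)f(b)\neq0$, the number $N_f(a,b)$ is finite and

$$
\operatorname{sign}\{f(a)f(b)\}=(-1)^{N_f(a,b)-1}.
$$

To apply this to (1), we need a condition on the design.

*Assumption SD.* The locations have a density on $\mathcal D$ that is bounded above and away from zero.

*Theorem 2 (Unmixing).* Let $d\ge2$. Suppose that Assumption SD holds and that each $w_j$ satisfies Assumption G on a neighborhood of $\mathcal D$. Let $O\subset\mathcal D$ be a connected open set on which the set of active clusters equals $J$ almost everywhere. Then the unordered collection of functions $\{w_j|_O:j\in J\}$ is almost surely a measurable function of $(s_i,y_i)_{i\ge1}$. Moreover, for every $\epsilon>0$, the posterior given $n$ observations satisfies

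$$
\Pi_n\Big(w':\ \min_\sigma\max_{j\in J}\sup_O|w'_{\sigma(j)}-w_j|>\epsilon\Big)\longrightarrow0
$$

almost surely, where $\sigma$ ranges over the permutations of $J$.

The remaining permutation is often resolved by neighboring cells. At a fixed point of a face between two cells, the fields almost surely take distinct values. Hence if cluster $j$ is the only active cluster in some cell, continuity identifies $w_j$ along every chain of face-adjacent cells that starts there and in which $j$ stays active.

For rates, we use a condition satisfied by isotropic and geometrically anisotropic Matérn fields with smoothness $\nu$.

*Assumption M.* The field is centered, Gaussian and stationary on $\mathbb R^d$, with spectral density between two positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$.

Assumption M implies Assumption G with the same $\nu$. Both assumptions are preserved under differences of independent fields.

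*Theorem 3 (Error rates).* Let $d\ge2$. Suppose that Assumption SD holds and that $w_1,w_2$ satisfy Assumption M with a common $\nu\in(0,1)$. Let $B\subset\mathcal D$ be a convex body on which $\kappa_1+\kappa_2=1$. Consider either of the following problems.

(a) Suppose $\tau_1=\tau_2=0$ and $\kappa_1,\kappa_2$ are bounded away from zero on $B$. Decide whether $z_1=z_2$, with an error counted only when $s_1,s_2\in B$. Put $\epsilon_n=n^{-\nu/d}$.

(b) Suppose $\tau_1=\tau_2>0$ and $\kappa_1=\kappa_2=1/2$ on $B$. For fixed distinct interior points $a,b$ of $B$, decide whether the upper surfaces at $a$ and at $b$ belong to the same cluster. Put $\epsilon_n=n^{-\nu/(4\nu+d)}$.

For all large $n$, every procedure based on $n$ observations errs with probability at least $c\epsilon_n$. The answer read from one posterior draw errs with probability at most $\epsilon_n(\log n)^C$.

The error in (a) is the expected proportion of pairs of observations that lie in $B$ and are wrongly joined or separated, as in the Rand index. Its lower bound holds even if all other labels are revealed. Having to follow the surfaces through their crossings therefore costs at most a power of $\log n$.

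## 3. Proof Strategies

### 3.1. Long Components Cannot Be Low

On a line, arbitrarily short excursions separate two points. When $d\ge2$, a barrier between two balls must have a definite diameter. The main task is thus to rule out an accumulation of long, low ridges. Define the *height* of a component $V$ of $\{f>\theta\}$ as $\sup_V f-\theta$.

*Proposition 1.* Let $f$ satisfy Assumption G, let $B\subset\mathcal U$ be a convex body, and put $R_0=\min\{1,\operatorname{dist}(B,\mathcal U^c)\}$. There are constants $c_0\in(0,1)$ and $C$ with the following property. For $\theta\in\mathbb R$, $0<R\le R_0$, $K\ge1$ and an integer $m\ge d/\beta+1$, set

$$
A=c_0R^\nu m^{-\nu-(d-1)/2}.
$$

The probability that $[f]_\beta\le K$ and some component of $\{f>\theta\}$ in $B$ has diameter greater than $2R$ and height at most $A/e$ is bounded by $C(K/A)^{d/\beta}e^{-m}$.

The proof surrounds a point with $m$ shells and isolates one independent Gaussian coefficient on each. For the component of that point to enter the middle of a shell and remain low, the coefficient must fall in a short interval.

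### 3.2. Stability

Finite samples give the absolute value of $w_1-w_2$ only approximately. The next result controls the effect of this error. It allows arbitrary dependence between the two fields, so it applies to the truth and a posterior draw.

*Proposition 2.* Let $d\ge2$ and let $B$ be a convex body. Let $f,f'$ be fields on one probability space, each satisfying Assumption M with $\nu\in(0,1)$. For all sufficiently small $\delta>0$, uniformly in $a,b\in B$ and in the coupling,

$$
\mathbb P\Big(\sup_B\big||f|-|f'|\big|\le\delta,\ \ f(a)f(b)f'(a)f'(b)\le0\Big)\le\delta\{\log(1/\delta)\}^C.
$$

## 4. Examples

*Example 1.* The restriction $d\ge2$ cannot be dropped. Take $d=1$, no nugget, weights $1/2$ on $[0,1]$, and two independent Ornstein–Uhlenbeck processes with the same parameters. Let $T_1$ and $T_2$ be their first meeting times after $0$ and after $1/2$.

By the classical reflection argument, using the strong Markov property at both times, exchanging the paths on $[T_1,T_2]$ preserves their joint law and the two times. On the event $T_2<1$, exchange both the paths and the labels on this interval. The resulting map preserves the law of the model and leaves all data unchanged. It reverses the truth of $z_1=z_2$ with a positive probability that does not depend on $n$, so no procedure is consistent.

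A planar field with exponential covariance restricts to an Ornstein–Uhlenbeck process on every line. No single transect can be unmixed, yet Theorem 3(a) gives error $n^{-1/4}$, up to logarithms, in the plane.

*Example 2.* The Brownian sheet satisfies Assumption G on the open quadrant, because $\|\varphi\|_{\mathcal H}=\|\partial_1\partial_2\varphi\|_{L^2}$. Apply Theorem 1 to an increasing sequence of rectangles. It follows that the zero set and the sign of a single excursion determine the signs of all excursions.

## 5. Conclusions and Discussion

Soft assignment hides the labels of a partitioned GP, but in two or more dimensions one realization still determines the local surfaces. The information lies in how their crossing sets divide the domain, so it remains available when the clusters are statistically identical.

The results have several limits. They concern fixed knots with a given partition, and their probabilities average over the Gaussian fields in a correctly specified model. The rates cover two overlapping clusters with $\nu<1$ and leave a logarithmic gap. For more clusters or smoother fields, we prove consistency only. Finally, the results describe the exact posterior and do not bound the mixing time of any sampler for it.

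## Supplementary Materials

### S1. Preliminary Lemmas

The first two lemmas use the familiar device of splitting independent coordinates off a Gaussian field.

*Lemma S1.* Suppose $h_1,\dots,h_m\in\mathcal H$ satisfy $\|\sum c_jh_j\|_{\mathcal H}^2\le\sum c_j^2$ for all real $c_j$. Then a continuous centered Gaussian field $f$ has the law of $g+\sum\xi_jh_j$, where $g$ is a continuous centered Gaussian field and the $\xi_j$ are iid standard normal, independent of $g$.

*Proof.* For any finite linear combination $\mu$ of point evaluations,

$$
\sum_j\mu(h_j)^2=\sup_{\sum c_j^2=1}\mu\Big(\sum_jc_jh_j\Big)^2\le\operatorname{Var}\mu(f).
$$

Subtracting $\sum h_j\otimes h_j$ from the covariance of $f$ therefore leaves a covariance, which we assign to $g$. The field $g$ has a continuous version because $f$ and the $h_j$ are continuous. ∎

Let $\mathcal C^f_\ell(x)$ be the component of $\{f>\ell\}$ containing $x$, taken to be empty if $f(x)\le\ell$. Define

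$$
\Lambda_f(x;a,b)=\sup\{\ell:\mathcal C^f_\ell(x)\text{ is a barrier for }(a,b)\}.
$$

Write $\Lambda_f(x,y)=\Lambda_f(x;y,y)$. This is the level at which $x$ and $y$ become connected, and $\Lambda_f(x,x)=f(x)$.

*Lemma S2.* Under Assumption G, $\Lambda_f(x;a,b)$ has a density bounded uniformly in $x,a,b\in B$.

*Proof.* The functional is finite, is nondecreasing in $f$, and satisfies $\Lambda_{f+t}=\Lambda_f+t$ for constants $t$. It is therefore continuous in the supremum norm. Apply Lemma S1 to a small multiple of a function in $C_c^\infty(\mathcal U)$ that equals one on $B$. Then $\Lambda_f$ has the law of $\Lambda_g+c\xi$. ∎

We also use the Phragmén–Brouwer property of a convex body, which follows from its unicoherence (Stone 1949):

**(PB)** If a closed set avoiding $a$ and $b$ is a barrier for $(a,b)$, then so is one of its components.

Studying a function through the level components that separate two points goes back to Kronrod (1950). The next two lemmas are deterministic.

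*Lemma S3.* Let $d\ge2$ and let $V$ be a barrier for $(a,b)$.

(i) We have $\operatorname{dist}(V,\{a,b\})\le C\operatorname{diam}V$.

(ii) If $V$ is a component of $\{|f|>\delta\}$, and $|f|>\delta$ within distance $r\le1$ of $a$ and of $b$, then $\operatorname{diam}V\ge cr$.

*Proof.* A convex body is bi-Lipschitz equivalent to a cube, so it suffices to prove (i) for a cube. The claim is trivial unless the closed bounding box of $V$ is shorter than the cube in every direction. In that case its complement is a union of slabs, with at least one in each coordinate direction. Slabs in different directions intersect, so the complement is path connected. Thus $a$ or $b$ lies in the box.

For (ii), $V$ either contains one of the two neighborhoods or avoids both. The first case is immediate. In the second, $V$ is a barrier for every pair with one point in each neighborhood. By (i), one whole neighborhood lies within $C\operatorname{diam}V$ of $V$. ∎

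*Lemma S4.* Let $0\le\delta<\eta$ and $|f(a)|,|f(b)|>\delta$. There are distinct components $V_0\ni a,V_1,\dots,V_q\ni b$ of $\{|f|>\delta\}$, all barriers for $(a,b)$, such that consecutive ones are joined by a path in $\{|f|<\eta\}$.

*Proof.* Let $F$ be the union of $\{|f|<\eta\}$ and all barrier components of $\{|f|>\delta\}$. It is open and contains $a$ and $b$.

If $B\setminus F$ were a barrier, (PB) would give a connected barrier in $B\setminus F\subset\{|f|\ge\eta\}$. The component of $\{|f|>\delta\}$ containing it would be a barrier and hence part of $F$, a contradiction.

So $F$ contains a path from $a$ to $b$. By compactness, this path splits into finitely many arcs, each inside $\{|f|<\eta\}$ or inside one barrier component. List these components in order, beginning and ending with those of $a$ and $b$, and erase loops. ∎

### S2. Proof of Proposition 1

Fix $x\in B$ and put $\rho=R/m$. Choose $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$ and $\psi(1/2)=1$, and set

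$$
\varphi_j(s)=\psi\big(|s-x|/\rho-j+1\big),\qquad j=1,\dots,m.
$$

These functions are supported in disjoint shells of volume at most $CR^{d-1}\rho$. Their derivatives of order $p$ are bounded by $C\rho^{-p}$. Consequently,

$$
\Big\|\sum_jc_j\varphi_j\Big\|_{H^p}^2\le CR^{d-1}\rho^{1-2p}\sum_jc_j^2
$$

for each integer $p\ge0$, and by interpolation for $p=\nu+d/2$. If $c_0$ is small enough, (G2) and Lemma S1 allow us to write $f=g+A\sum_j\xi_j\varphi_j$.

Let $U_j$ be the component containing $x$ of $\{s\in B:f(s)>\theta,\ |s-x|<j\rho\}$. For $h>0$, let $E_j$ be the event that $U_j$ meets the sphere $|s-x|=(j-\tfrac12)\rho$ and that $f\le\theta+h$ on $U_j$. The set $U_j$ and the event $E_j$ depend only on $g,\xi_1,\dots,\xi_j$, and $U_j$ increases with $\xi_j$.

Fix $g,\xi_1,\dots,\xi_{j-1}$, and suppose that $E_j$ holds at two values $t<t'$ of $\xi_j$. At the value $t$, choose a point of $U_j$ on the sphere. At the value $t'$, this point still lies in $U_j$, and the field there exceeds $\theta+A(t'-t)$. Hence $t'-t<h/A$, and the conditional probability of $E_j$ is at most $h/A$.

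If $\mathcal C^f_\theta(x)$ reaches distance $R$ from $x$ and has height at most $h$, then every $E_j$ occurs. Successive conditioning gives

$$
\mathbb P\big(\mathcal C^f_\theta(x)\text{ has diameter}>2R\text{ and height}\le h\big)\le(h/A)^m. \tag{2}
$$

Now take $h=Ae^{-i}$ for an integer $i\ge1$. When $[f]_\beta\le K$, a component with height in $(h/e,h]$ contains all points of $B$ within $\{h/(eK)\}^{1/\beta}$ of one of its points. It therefore meets a fixed net of at most $C(K/h)^{d/\beta}$ points. Summing (2) over the net and over $i$ yields

$$
C(K/A)^{d/\beta}\sum_{i\ge1}e^{-i(m-d/\beta)}\le C(K/A)^{d/\beta}e^{-m}.\qquad∎
$$

### S3. Proof of Theorem 1

Apply Proposition 1 to $\pm f$ with $\theta=0$, and let $m\to\infty$ with $R$ and $K$ fixed. The bound tends to zero. Thus, almost surely, the nodal domains of diameter greater than $2R$ have heights bounded away from zero. By uniform continuity their volumes are also bounded away from zero, so there are finitely many of them. This holds for a sequence $R\downarrow0$, and Lemma S3(ii) gives $N_f(a,b)<\infty$.

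Fix a countable dense set $Q\subset B$. By Lemma S2, almost surely

$$
\Lambda_{\pm f}(x;a,b)\ne0\qquad\text{for all }x,a,b\in Q. \tag{3}
$$

Both sides of the parity rule depend only on the domains containing $a$ and $b$, so we may take $a,b\in Q$. Let $D_1,\dots,D_N$ be the barrier domains, let $\varsigma_i$ be the sign of $f$ on $D_i$, and choose $x_i\in Q\cap D_i$. Take $\eta>0$ smaller than all the finitely many numbers $|\Lambda_{\pm f}(x_i,x_j)|$ and $|\Lambda_{\pm f}(x_i;a,b)|$. Apply Lemma S4 with $\delta=0$.

*The signs alternate along the chain.* Suppose that consecutive domains $D_i,D_j$ had the same sign $\varsigma$. Then $x_i$ and $x_j$ would be joined in $\{\varsigma f>-\eta\}$, so $\Lambda_{\varsigma f}(x_i,x_j)\ge-\eta$. By the choice of $\eta$, this level would exceed $\eta$, forcing $D_i=D_j$.

*The chain contains every barrier domain.* Since $D_i$ is a barrier, $\Lambda_{\varsigma_if}(x_i;a,b)$ is nonnegative and hence exceeds $\eta$. Every path from $a$ to $b$ therefore meets $D_i\cap\{|f|>\eta\}$. One such path lies in the union of the chain and $\{|f|<\eta\}$, so $D_i$ belongs to the chain.

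The sign thus changes exactly $N-1$ times along the chain. ∎

### S4. Proof of Theorem 2

Theorem 1 resolves crossings of two surfaces. We show that crossings of three surfaces can be bypassed.

*Lemma S5.* Under the assumptions of Theorem 1, almost surely any two nodal domains are linked by a finite sequence of nodal domains in which consecutive closures intersect.

*Proof.* Work on the event of Section S3. Take $a,b\in Q$, and let $\gamma:[0,1]\to B$ parametrize the segment from $a$ to $b$. For a barrier domain $D$, put $t(D)=\max\{t:\gamma(t)\in\overline D\}$. Among the finitely many barrier domains linked to the domain of $a$, choose $D$ maximizing $t(D)$. We claim that $b\in D$.

Suppose not, and assume without loss of generality that $f>0$ on $D$. Then $t(D)<1$. Put $p=\gamma(t(D))$ and choose $x\in Q\cap D$. The segment avoids $\overline D$ after $p$. Hence there are points $u\in Q$, arbitrarily close to $p$, that are joined to $b$ outside $\overline D$.

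For such a point, $\Lambda_f(x;u,b)\le0$, and (3) makes the inequality strict. For some $\epsilon>0$, a path from $u$ to $b$ therefore avoids $\mathcal C^f_{-2\epsilon}(x)$, which contains the closure of $\mathcal C^f_{-\epsilon}(x)$. By (PB), the boundary of $\mathcal C^f_{-\epsilon}(x)$ has a component $S$ that is a barrier for $(x,b)$. Since $f=-\epsilon$ on $S$, this component lies in a negative domain $D'$.

The path connected set $\mathcal C^f_{-\epsilon}(x)$ contains $\overline D$ and avoids $S$. Thus $S$ meets every path from $\overline D$ to $b$ or to $u$. It follows that $D'$ is a barrier for $(a,b)$, that $t(D')>t(D)$, and that $D'$ meets the segment $[p,u]$.

Let $u\to p$. One of the finitely many barrier domains occurs as $D'$ infinitely often, so its closure contains $p$. It is then linked to $D$, contradicting maximality. ∎

*Lemma S6.* Let $T$ be the set where at least three of the fields $w_j$, $j\in J$, agree. Almost surely, $O\setminus T$ is connected and dense in $O$.

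*Proof.* Fix distinct $i,j,l$, put $T_{ijl}=\{w_i=w_j=w_l\}$, and let $B\subset O$ be a closed ball with rational center and radius.

Condition on $w_i,w_j$. For each pair of nodal domains of $w_i-w_j$ whose closures intersect, choose one common point. There are countably many such points, and by independence $w_l$ almost surely differs from $w_i$ at all of them. By Lemma S5, the nodal domains and these points form a connected subset of $B\setminus T_{ijl}$. This subset is dense in $B$, so $B\setminus T_{ijl}$ is connected and dense.

This holds simultaneously for all such balls. Chains of overlapping balls then show that removing $T_{ijl}$ from any connected open subset of $O$ leaves a connected, dense, open subset of it. Remove the finitely many sets $T_{ijl}$ in turn. ∎

To prove the theorem, let $w'$ be a conditionally independent copy of $w$ given the infinite data sequence. The empirical distribution of the data converges to the law of $(s,y)$ under $w$, and also to its law under $w'$. Hence, for almost every $s\in O$,

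$$
\sum_{j\in J}\kappa_j(s)\,\mathrm N\{w_j(s),\tau_j^2\}=\sum_{j\in J}\kappa_j(s)\,\mathrm N\{w'_j(s),\tau_j^2\}.
$$

A finite normal mixture determines its components (Teicher 1963). Zero variances are covered by first convolving both sides with $\mathrm N(0,1)$. On each side the means are distinct for almost every $s$, so the two sorted lists of means agree almost everywhere. By continuity they agree throughout $O$.

At a point of $O\setminus T$, each value occurs once or twice in these lists. Choose a rational ball around the point, small enough that the corresponding groups of fields stay apart. A group of size one gives $w_i=w'_{i'}$ on the ball. A group of size two gives

$$
w_i+w_j=w'_{i'}+w'_{j'},\qquad |w_i-w_j|=|w'_{i'}-w'_{j'}|.
$$

The two differences have the same zero set and both obey Theorem 1. They are therefore equal throughout the ball or opposite throughout the ball.

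Thus $w'$ is locally a permutation of $w$. The permutation is unique because the fields are distinct on a dense set. By Lemma S6 it is constant on $O\setminus T$, and by continuity it applies on all of $O$.

Two conditionally independent copies of the unordered collection agree almost surely, so that collection is measurable with respect to the data. It takes values in the Polish space $C(\overline O)^J$ modulo permutations. Doob's martingale argument now shows that its posterior converges almost surely to the point mass at its true value. ∎

### S5. Proof of Proposition 2

Under Assumption M with $\nu<1$, Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor 2007) give a random variable $M$ with Gaussian upper tails such that

$$
\sup_{s,t\in B,\ |s-t|\le r}|f(s)-f(t)|\le Mr^\nu\sqrt{\log(e+1/r)}\qquad(r>0). \tag{4}
$$

Put $\lambda=\log(1/\delta)$. Outside an event of probability $C\delta$, we have $M\le\lambda$ and $|f(a)|,|f(b)|>3\delta$. Then $|f|>\delta$ within distance $\delta^{2/\nu}$ of $a$ and $b$. By Lemma S3(ii), every barrier component of $\{|f|>\delta\}$ has diameter at least $c\delta^{2/\nu}$.

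Apply Proposition 1 to $\pm f$ at every dyadic $R\in[c\delta^{2/\nu}/4,1]$, with $\theta=\delta$, $\beta=\nu/2$, $K=C\lambda$ and $m=\lceil C_1\lambda\rceil$. For $C_1$ large, the total exceptional probability is at most $\delta$.

For a barrier component $V$, take the largest such $R$ with $2R<\operatorname{diam}V$. By Lemma S3(i), $V$ lies within $CR$ of $\{a,b\}$. Its height is at least $R^\nu\lambda^{-C}$. By (4), it contains all points of $B$ within $R\lambda^{-C_2}$ of one of its points, for a suitable constant $C_2$.

For each $R$, choose an $R\lambda^{-C_2}$-net of the part of $B$ within $CR$ of $\{a,b\}$. Let $\mathcal N$ be the union of these nets and $\{a,b\}$. This deterministic set has at most $\lambda^C$ points, and it meets every barrier component. By Lemma S2, outside a further event of probability $C|\mathcal N|^2\delta$,

$$
|\Lambda_g(x,y)|>3\delta\qquad\text{for all }x,y\in\mathcal N,\ g\in\{\pm f,\pm f'\}. \tag{5}
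$$

Now suppose that $\sup_B||f|-|f'||\le\delta$, and apply Lemma S4 with $\eta=2\delta$. Both fields have constant nonzero sign on each $V_i$. Choose $x\in\mathcal N\cap V_{i-1}$ and $y\in\mathcal N\cap V_i$.

Suppose that one of the fields, call it $g$, has the same sign $\varsigma$ on these two components. On the path connecting them, $|g|<3\delta$. Hence $\Lambda_{\varsigma g}(x,y)\ge-3\delta$, and by (5) this level exceeds $3\delta$. Some path from $x$ to $y$ therefore has $|g|>3\delta$, and the other field cannot vanish on it.

Thus $f$ keeps its sign from $V_{i-1}$ to $V_i$ if and only if $f'$ does. It follows that $f(a)f(b)f'(a)f'(b)>0$. The exceptional events have total probability at most $\delta\lambda^C$. ∎

### S6. Proof of Theorem 3

Put $f=w_1-w_2$, and let primes denote a posterior draw. Conditional on the locations, each of $f$ and $f'$ has the prior law of $f$.

*Upper bound in (a).* Let $r=C(\log n/n)^{1/d}$ and $\omega=Cr^\nu\log n$. A covering argument and (4) show that, with probability at least $1-C/n$, the following hold for both the truth and the draw:

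- Every point of $B$ is within $r$ of observations in $B$ with each of the two labels.
- Each of the two fields varies by at most $\omega$ over distances up to $r$.

At each $s\in B$, the sets $\{w_1(s),w_2(s)\}$ and $\{w_1'(s),w_2'(s)\}$ are then within Hausdorff distance $2\omega$. Their maxima differ by at most $2\omega$, as do their minima. Hence $\sup_B||f|-|f'||\le4\omega$.

If $s_i\in B$ and $|f(s_i)|>4\omega$, then $y_i$ is the upper value in one pair exactly when it is the upper value in the other. So $z_i=z_i'$ exactly when $f(s_i)f'(s_i)>0$. The event $|f(s_i)|\le4\omega$ has probability at most $C\omega$. Proposition 2, applied conditionally on the locations with $(a,b)=(s_1,s_2)$ and $\delta=4\omega$, completes the bound.

*Upper bound in (b).* The question asks for the sign of $f(a)f(b)$. Let $\tau$ be the common nugget standard deviation and put $r=n^{-1/(4\nu+d)}$. For each $x$ in an $r$-net of $B$, let $\widehat v(x)$ be the sample variance of the responses at locations in $B$ within $r$ of $x$.

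Given the fields, these responses are iid with variance $\tau^2+u(x)^2$, where $u(x)$ is the standard deviation of $w_z(s)$ on that neighborhood. We use (4), Gaussian tail bounds for the suprema of the fields, and Bernstein's inequality. With probability at least $1-C/n$, uniformly over the net,

$$
\big|u(x)-|f(x)|/2\big|\le Cr^\nu\log n
$$

and

$$
|\widehat v(x)-\tau^2-u(x)^2|\le\frac{(\log n)^C}{\sqrt{nr^d}}=r^{2\nu}(\log n)^C.
$$

Therefore $2\sqrt{(\widehat v-\tau^2)_+}$, extended to $B$ by nearest net points, is uniformly within $r^\nu(\log n)^C$ of $|f|$. The same holds for $|f'|$, because $f'$ has the same joint law with the data. Apply Proposition 2.

For the lower bounds, fix a smooth $\varphi$ supported in the unit ball, with $0\le\varphi\le1$ and $\varphi(0)=1$. Put $\varphi_{x,r}=\varphi((\cdot-x)/r)$. For $r\le1$, its reproducing kernel norm is at most $Cr^{-\nu}$. Lemma S1 thus applies to $A\varphi_{x,r}$ with $A=cr^\nu$.

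*Lower bound in (a).* Take $r=n^{-1/d}$. With probability bounded away from zero, $s_1,s_2\in B$ and no other observation is within $r$ of $s_1$. Given such locations, write $w_j=g_j+A\xi_j\varphi_{s_1,r}$ for $j=1,2$. Reveal $g_1,g_2$ and all labels except $z_1$.

The other responses do not involve $\xi_1,\xi_2$. The task is therefore to decide whether $y_1$ came from $\mathrm N\{g_1(s_1),A^2\}$ or $\mathrm N\{g_2(s_1),A^2\}$, with prior weights bounded away from zero. The error is at least $c$ when $|g_1(s_1)-g_2(s_1)|\le A$. This difference is centered Gaussian with bounded variance, so that event has probability at least $cA$.

*Lower bound in (b).* Take $r=n^{-1/(4\nu+d)}$, with $n$ so large that the ball of radius $r$ around $a$ lies in $B$ and excludes $b$. Apply Lemma S1 to the pair of fields to write

$$
(w_1,w_2)=(g_1,g_2)+A\xi\,(\varphi_{a,r},-\varphi_{a,r}).
$$

Reveal $g_1,g_2$ and put $g=g_1-g_2$. By Jensen's inequality and Dudley's bound, the expected supremum of $|g-g(a)|$ on the ball is at most $Cr^\nu$.

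By Šidák (1967), a symmetric interval constraint on one centered Gaussian variable is nonnegatively correlated with symmetric interval constraints on jointly Gaussian others. Hence, for a large constant $C$, the event

$$
E=\Big\{|g(a)|\le A,\ \sup_{|s-a|\le r}|g(s)-g(a)|\le CA\Big\}
$$

has probability at least $cA$.

On $E$, the values $\xi=t$ and $\xi=-t$, for $t\in[1,2]$, give opposite signs to $f(a)$. They leave $f(b)$ and $\bar w=(w_1+w_2)/2$ unchanged. Under either value, the response law at a location $s$ in the ball has $\chi^2$ divergence

$$
\cosh\{f(s)^2/(4\tau^2)\}-1\le CA^4
$$

from $\mathrm N\{\bar w(s),\tau^2\}$. Outside the ball the two response laws agree.

The squared Hellinger distance between the two laws of one observation is thus at most $Cr^dA^4\le C/n$. Their $n$-fold products have Hellinger affinity bounded away from zero, so every test between them has average error at least $c$. Integrating over $t\in[1,2]$ and over $E$ gives the lower bound $cA$. ∎
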